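# The Cone Width Rate Is Tight with Logarithmically Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Matching Pursuit solves a problem with $d$ atoms in at most $d$ iterations. Its non-negative counterpart discards atoms and may have to select them again. For this method, Locatello, Tschannen, Rätsch and Jaggi proved a linear rate $1-\beta$, where $\beta$ depends on the cone width of the atom set, the condition number of the objective and the accuracy of the oracle. We show that $\beta$ is optimal up to an absolute constant, already for least squares with only $O(\log(1/\beta))$ linearly independent unit-norm atoms. The same construction determines the cost of exact termination. On non-negative least squares with $d$ columns whose Gram matrix has condition number at most $\kappa\le 2^{d/100}$, both non-negative Orthogonal Matching Pursuit and the Lawson–Hanson algorithm take $\Theta(\kappa d)$ iterations in the worst case.

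## 1 Introduction

Fully corrective greedy algorithms re-optimize the weights of all active atoms after every call to a linear minimization oracle (LMO). Over the *linear span* of the atoms, this gives Orthogonal Matching Pursuit (OMP), which never selects an atom twice. Over the *conic hull*, it gives the Fully Corrective Non-Negative Matching Pursuit (FCMP) of Locatello et al. [12]. For least squares, FCMP is non-negative OMP [2] and is a close relative of the Lawson–Hanson (LH) algorithm [11].

The linear rate of [12] credits a full correction with only the progress of one pairwise step. This looks wasteful when there are few atoms, since the bound can then exceed their number by an exponential factor. The usual lower bounds for greedy methods do not apply in this regime, because they argue that some atoms have not yet been seen. Exponentially long runs are known for Wolfe's method and for LH [3, 4]. A long run alone, however, does not decide whether the iteration count grows like the condition number, like its square root, or more slowly still.

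We show that full correction gains only a constant factor over the existing analysis in the worst case. Our contributions are:

- We construct least squares problems with $O(\log(1/\beta))$ atoms on which FCMP needs $\Omega(1/\beta)$ consecutive iterations to halve its error. Both orders are optimal. The result covers exact and approximate oracles.
- We prove that FCMP and LH need $\Omega(\kappa d)$ iterations on non-negative least squares with $d$ unit-norm columns, throughout the range $1\le\kappa\le2^{d/100}$.
- We complement this with a short proof that $4\kappa d$ iterations always suffice.

Section 2 reviews the algorithms, Section 3 describes the instance, and Section 4 states the bounds. Related work is discussed in Section 5, and a small example follows in Section 6. All proofs are in the appendix.

**Notation.** The atom set is $\mathcal A=\{\mathbf 0,\mathbf a_1,\dots,\mathbf a_d\}$, where the $\mathbf a_j$ are the linearly independent columns of a matrix $D$. For an objective $f$ we write $F(\alpha)=f(D\alpha)$. The *gain* of atom $j$ is $-\partial_jF(\alpha)=\langle-\nabla f(D\alpha),\mathbf a_j\rangle$. We write $\alpha(W)$ for the minimizer of $F$ over vectors supported on $W$, without sign constraints. The suboptimality at iteration $t$ is $\varepsilon_t$. The symbols $c,C,k_0$ denote positive absolute constants.

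## 2 Review of Fully Corrective Non-Negative Matching Pursuit

Let $f$ be $L$-smooth and $\mu$-strongly convex. Minimizing $f$ over $\operatorname{cone}(\mathcal A)$ amounts to minimizing $F$ over $\alpha\ge0$. In terms of the weights, Variant 1 of [12, Algorithm 4] reads as follows.

> **FCMP.** Start from $\alpha_0=0$ and $S=\emptyset$. While some gain is positive:
>
> 1. Select an atom $j$ whose gain is at least $\delta$ times the largest gain.
> 2. Let $\alpha_{t+1}$ minimize $F$ over non-negative vectors supported on $S\cup\{j\}$.
> 3. Set $S=\operatorname{supp}\alpha_{t+1}$.

Here $\delta\in(0,1]$ is the accuracy of the LMO, and $\delta=1$ is the exact oracle. For $f(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|^2$ and $L=1$, the two variants in [12] coincide.

**Lawson–Hanson.** For quadratic $F$, LH replaces step 2 by an inner loop. It starts from $\alpha=\alpha_t$ and $W=S\cup\{j\}$. While the *target* $\alpha(W)$ is not positive on $W$, it moves $\alpha$ towards the target as far as non-negativity permits and deletes the vanishing coordinates from $W$. It then returns $\alpha_{t+1}=\alpha(W)$. We count only outer iterations.

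**Cone width.** For linearly independent atoms, the definition in [12] becomes

$$
\operatorname{CWidth}(\mathcal A)=\min_{\mathcal K,\mathbf x,\mathbf r}\ \max_{\mathbf s\in\mathcal K\cap\mathcal A,\ \mathbf v\in\mathcal S(\mathbf x)}\Big\langle\frac{\mathbf r}{\|\mathbf r\|},\mathbf s-\mathbf v\Big\rangle .
$$

The minimum runs over the faces $\mathcal K$ of the simplex $\operatorname{conv}(\mathcal A)$ that contain $\mathbf 0$, the points $\mathbf x\in\mathcal K$, and the non-zero directions $\mathbf r\in\operatorname{cone}(\mathcal K-\mathbf x)$. The set $\mathcal S(\mathbf x)$ consists of the vertices with positive barycentric weight in $\mathbf x$. By [12, Theorem 3], every iteration of FCMP satisfies

$$
\varepsilon_{t+1}\le(1-\beta)\varepsilon_t,\qquad \beta=\delta^2\,\frac{\mu\operatorname{CWidth}(\mathcal A)^2}{L\operatorname{diam}(\mathcal A)^2}. \tag{1}
$$

**Discussion.** If atoms of zero weight were kept in $S$, the algorithm would stop within $d$ iterations. With step 3, it stops within $2^d$ iterations, since no support can recur. An instance that matches (1) for $1/\beta$ iterations therefore needs $\Omega(\log(1/\beta))$ atoms. With so few atoms, it must discard and recover them exponentially often, while making no more progress on average than (1) guarantees, up to a constant factor.

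## 3 A Slow Instance on a Conic Hull

Fix integers $k\ge k_0$ and $k\le\ell\le k^2$. For the *levels* $i=1,\dots,k$, put

$$
w_i=2^{-(k-i)/2},\qquad n_i=\lceil\ell w_i\rceil,\qquad N_i=n_1+\dots+n_i,\qquad r_i=w_i/1000 .
$$

Let $N=N_k$, $h_i=6N_i^2$ and $\nu=10^{-6}\ell\,2^{-k}$. Starting from $B_1=0$, define $b_i=B_{i-1}+h_i$ and $B_i=B_{i-1}+b_i$ for $i\ge2$.

**A folded curve.** For $\tau\in\mathbb R$, let

$$
\varphi_k(\tau)=-\tau,\qquad \varphi_{i-1}(\tau)=|\varphi_i(\tau)|-b_i,\qquad X_i=|\varphi_i| .
$$

A zero of $\varphi_j$ is a *kink of level $j$*. There are $2^k-1$ kinks, running from $-B_k$ to $B_k$. We will make the algorithms stop at each of them.

**A chain of springs.** Level $i$ has four variables $p_i^\pm,q_i^\pm$. One more variable $s$, which belongs to no level, drives the chain. For a large number $M$, set

$$
o_k=M-s,\qquad o_i=q_{i+1}^++q_{i+1}^--b_{i+1}\quad(i<k),
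$$

and define

$$
\begin{aligned}
E={}&-s+\sum_{i=1}^k\frac{(p_i^+-p_i^--o_i)^2+\sum_\pm(p_i^\pm-q_i^\pm)^2}{2n_i}\\
&+\sum_{i=1}^k\sum_\pm\Big[\frac{\nu\big((p_i^\pm)^2+(q_i^\pm)^2\big)}{2n_i}+r_i(q_i^\pm-p_i^\pm)\Big].
\end{aligned}
$$

We call the squares in the first line *springs*. They all vanish on the curve $s=M+\tau$, $p_i^\pm=q_i^\pm=\max\{\pm\varphi_i(\tau),0\}$. The second line is a small perturbation.

**Copies.** Each variable $v$ is represented by $n_v$ weights $\alpha_{v,1},\dots,\alpha_{v,n_v}$, called its *copies*. At level $i$ we take $n_v=n_i$ and $\theta_v=\theta_i:=2-w_i$. For the driver we take $n_s=\ell$ and $\theta_s=1/2$. The objective is

$$
F(\alpha)=E(z)+2\sum_v\sum_{l=1}^{n_v}\Big(\theta_v\alpha_{v,l}-\frac{z_v}{n_v}\Big)^2,\qquad z_v=\theta_v\sum_l\alpha_{v,l}, \tag{2}
$$

where $z_v$ is the value assigned to the variable $v$.

**Discussion.** The term $-s$ pushes the chain along the curve with unit force. At a kink of level $j$, two variables reach zero and block the motion. The variables of opposite sign at that level can release it, and they enter with gain about $\theta_j$ or more.

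A variable at a higher level $i$ could skip a long part of the curve. Because each fold is divided between a $p$ and a $q$, such a shortcut has gain at most about $\theta_i<\theta_j$. The oracle thus ignores it, although all the scales $\theta_i$ lie in $[1,2)$. This is what keeps the condition number proportional to the length of the run. The copies spread the large movements of the top levels over many coordinates, which saves a further factor of order $\ell$.

**Lemma 1.** *For sufficiently large $M$, the quadratic (2) has at most $21\ell$ weights and satisfies the following.*

*(a) The eigenvalues of its Hessian lie in $[\nu/16,36]$.*

*(b) Each kink $\tau$ has an associated rest point $\alpha^\tau\ge0$ with $|F(\alpha^\tau)+M+\tau|\le B_k/100$.*

*(c) Every run of FCMP or LH with the exact oracle reaches the first rest point without selecting an atom twice. It then visits all rest points in order, with at least two iterations between consecutive ones.*

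## 4 Lower Bounds on the Convergence Rates

### 4.1 Linear Convergence

**Theorem 2.** *Let $\delta\in(0,1]$, and let $k\ge\max\{k_0,\delta^{-2}\}$ be an integer. There are $d\le52k$ linearly independent unit vectors in $\mathbb R^d$ and an objective $f(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|^2$ such that*

$$\beta\ge c\,2^{-k},$$

*while some run of FCMP with a $\delta$-approximate LMO satisfies*

$$\varepsilon_{t_0+2^{k-2}}\ge\tfrac12\,\varepsilon_{t_0}>0\qquad\text{for some }t_0\le d .$$

*For $\delta=1$, this holds for every run. The same statements hold for LH. They also hold with the standard basis as atoms and a strongly convex quadratic as objective.*

**Discussion.** Together with (1), the theorem gives $\beta=\Theta(2^{-k})$ and $d=O(\log(1/\beta))$. In the first form of the instance, $L=\mu$ and the difficulty lies in the cone width. In the second, the cone is the orthant and the difficulty lies in $L/\mu$. Hence the exponent of neither quantity in (1) can be improved. The constant $c$ does not depend on $\delta$, so the factor $\delta^2$ is necessary as well.

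The first $t_0$ iterations remove most of the initial error. The theorem concerns the contraction from then on and makes no claim about $\varepsilon_t/\varepsilon_0$.

**Relation to Frank–Wolfe rates.** Run fully corrective Frank–Wolfe on $\operatorname{conv}(R\mathcal A)$ from the origin, discarding vertices of zero weight. For large $R$, the origin always keeps positive weight, so the iterates are those of FCMP. Our width estimate (Lemma 10) applies to every face of the simplex and thus also bounds the pyramidal width. The ratio of width to diameter does not depend on $R$. The rate of [10] for this method is therefore also tight with logarithmically many vertices.

### 4.2 Exact Termination

**Theorem 3.** *For every $d\ge1$ and $1\le\kappa\le2^{d/100}$, there are $\mathbf y\in\mathbb R^d$ and a matrix $D\in\mathbb R^{d\times d}$ with unit-norm columns such that $D^\top D$ has condition number at most $\kappa$ and every run of FCMP or LH with the exact oracle takes at least $c\,\kappa d$ iterations to solve*

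$$\min_{\alpha\ge0}\tfrac12\|D\alpha-\mathbf y\|^2 .$$

The matching upper bound has no logarithmic factor and does not depend on the target.

**Proposition 4.** *Let $F$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, let $\kappa=L/\mu$, and let $\alpha^\star$ minimize $F$ over $\alpha\ge0$. Then FCMP reaches $\alpha^\star$ within $4\kappa\|\alpha^\star\|_0/\delta^2$ iterations. For quadratic $F$, so does LH.*

**Relation to OMP.** The worst-case iteration count is $d$ without the sign constraint and $\Theta(\kappa d)$ with it. Discarding atoms of zero weight (line 7 of [12, Algorithm 4]) thus costs a factor $\Theta(\kappa)$. Some restriction $\kappa\le2^{O(d)}$ is necessary, since there are only $2^d$ supports. We have not optimized the constants, and $c$ is very small.

## 5 Related Work

The closest lower bounds concern active-set methods. De Loera, Haddock and Rademacher [3] gave an exponential example for Wolfe's minimum-norm-point method with the minimum-norm insertion rule. Disser and Mosis [4] relate Wolfe's method to the simplex method, treat the linear optimization rule, and transfer their lower bound to LH. We therefore do not claim exponential running time itself as new. What Theorems 2 and 3 add is the sharp relation between running time and conditioning, for which we know of no earlier matching bound.

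Fujishige, Kitahara and Végh [6] bound the number of LH iterations for an $m\times n$ matrix $A$ by $O(n^2m^2\chi^2\|A\|^2\log(n+\chi))$, where $\chi$ is a circuit imbalance measure. For OMP, Zhang [15] obtained accuracy-independent bounds by grouping the optimal coefficients by size. The proof of Proposition 4 is a continuous form of that idea. Sparsity lower bounds for Frank–Wolfe, such as the one in [7], need at least as many atoms as iterations.

**Simplex method.** Recursive folding goes back to Klee and Minty [9], and the absolute-value form also appears in [1]. Dividing a fold between two variables is modelled on the pairs of crossing arcs in the networks of Zadeh [14] and of Disser and Skutella [5]. Kitahara and Mizuno [8] study the analogous tightness question for condition-based bounds on Dantzig's rule. Our width estimate uses the facial distance viewpoint of Peña and Rodríguez [13].

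## 6 Illustrative Example

The proofs require large $k$, but the order of events is already visible in the curve for $k=3$. The signs of $(\varphi_3,\varphi_2,\varphi_1)$ follow a Gray code:

| Level of the last kink | none | 1 | 2 | 1 | 3 | 1 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|
| Signs | $+++$ | $++-$ | $+--$ | $+-+$ | $--+$ | $---$ | $-+-$ | $-++$ |

At each sign change, the algorithm discards one pair $p_j^\pm,q_j^\pm$ and acquires the opposite pair. Level $j$ is exchanged $2^{k-j}$ times.

## 7 Conclusion

The cone width rate describes the worst case of FCMP up to a constant, even with the fewest atoms for which this is possible. For non-negative least squares, the resulting iteration count is $\Theta(\kappa d)$. Our instance uses the fact that atoms are discarded as soon as their weight vanishes. It remains open how the count changes when a limited number of zero-weight atoms may be kept.

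## A Proof of Lemma 1

### A.1 Parameters and kinks

The definitions give

$$
\sum_{l\le i}w_l\le3.5\,w_i,\qquad w_i-w_{i-1}\ge w_i/4,\qquad n_i\le2n_{i-1},\qquad N\le5\ell .
$$

There are thus $4N+\ell\le21\ell$ weights. Since $N_i\le i+4\ell w_i$, for large $k$ we have

$$\sum_iN_i^22^{-i}\le12+32k\ell^22^{-k}\le13 .$$

From $B_i=2^i\sum_{l=2}^ih_l2^{-l}$ we obtain $B_i\le80\cdot2^i$ and $B_k\ge2^k$. For large $k$ it follows that

$$
\nu(B_i+11N^2)\le r_in_i/10,\qquad 8kN\nu<1/2. \tag{3}
$$

Indeed, $r_in_i/10\ge10^{-4}\max\{\ell2^{i-k},2^{-k/2}\}$. The term $\nu B_i$ is at most $0.8$ times this quantity, and $\nu N^2=O(k^62^{-k})$.

The kinks of level $j$ are the $2^{k-j}$ numbers $\pm b_k\pm\dots\pm b_{j+1}$. At such a kink,

- for $i>j$, we have $X_i=b_i\pm b_{i-1}\pm\dots\pm b_{j+1}\in[h_i,B_i]$;
- for $i<j$, we have $X_i=B_i+h_j$.

Therefore

$$
h_{\max(i,j)}\le X_i\le B_i+6N^2\qquad(i\ne j). \tag{4}
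$$

In particular, kinks of different levels are distinct, and $\varphi_j$ changes sign at each of its zeros. The first kink is $-B_k$ and has level 1.

### A.2 The Hessian

Let $Q$ be the quadratic form of the Hessian of $F$, and put $\eta_v=z_v/\sqrt{n_v}$. Let $V$ be the double sum in (2). Then

$$\|\theta\alpha\|^2=\sum_v\eta_v^2+V,$$

where $\theta\alpha$ is the vector with entries $\theta_v\alpha_{v,l}$. The form $Q$ consists of the spring terms, the term $\nu\sum_{v\ne s}\eta_v^2$, and $4V$.

By Cauchy–Schwarz and $n_{i+1}\le2n_i$, a spring containing $o_i$ contributes at most $6\sum\eta_v^2$, summed over its variables. A spring between $p_i^\pm$ and $q_i^\pm$ contributes at most $2\sum\eta_v^2$. Each variable lies in at most one spring of each kind, so $Q\le9\|\theta\alpha\|^2$.

For the lower bound, the top spring contributes $J=(\eta_{p_k^+}-\eta_{p_k^-}+\eta_s)^2$, and

$$\eta_s^2\le3\big(J+\eta_{p_k^+}^2+\eta_{p_k^-}^2\big).$$

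Hence $\nu\|\theta\alpha\|^2\le4Q$. Since $1/2\le\theta_v\le2$, part (a) follows.

### A.3 Forces along a path

Suppose that $W$ contains $m$ copies of $v$. We call $v$ *full* if $m=n_v$. At $\alpha(W)$ these copies are equal, and the penalty for $v$ in (2) is $\gamma_vz_v^2/2$, where

$$\gamma_v=4(1/m-1/n_v).$$

For $m=0$ we set $\gamma_v=\infty$, meaning that $z_v=0$. If $v$ is not full, then $\gamma_v\ge4/n_v^2$, and each missing copy has gain $\theta_vG_v$, where

$$
G_v=-\partial_vE+4z_v/n_v,\qquad\text{and}\qquad G_v=4z_v/m\ \text{ if }m>0. \tag{5}
$$

The second identity is stationarity in a copy that belongs to $W$.

The kinks divide $\mathbb R$ into closed intervals, which we call *cells*. In the interior of a cell, each $\varphi_i$ has a constant sign $\sigma_i$. The *path* of the cell is the following list of *nodes*, from top to bottom:

$$s,\ p_k^{\sigma_k},\ q_k^{\sigma_k},\ \dots,\ p_1^{\sigma_1},\ q_1^{\sigma_1}.$$

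Write $p_i,q_i$ for the nodes at level $i$, and $\bar p_i,\bar q_i$ for the other two variables at that level. Put $X_v=X_i$ for a node at level $i$, and $X_s(\tau)=M+\tau$. On the cell, each $X_v$ is affine with slope $e_v=\pm1$. We write $e_i$ for the common slope at level $i$.

Let $z$ be supported on the path, and let $\tau$ be a reference point in the cell. Define the *displacements* and *forces*

$$
u_v=e_v\big(z_v-X_v(\tau)\big),\qquad T_v=(u_{v\uparrow}-u_v)/n_v\quad(v\ne s),\qquad T_s=1,
$$

where $v{\uparrow}$ is the node above $v$. Let $T_v'$ be the force of the node below $v$, with $T'_{q_1}=0$. The forces do not depend on the reference point.

The springs vanish on the curve, so their total energy is $\frac12\sum_{v\ne s}n_vT_v^2$. Differentiating gives

$$
-\partial_vE=e_v(T_v-T_v')+\rho_v\qquad\text{for nodes }v, \tag{6}
$$

$$
G_{\bar p_i}=-e_iT_{p_i}+r_i,\qquad G_{\bar q_i}=-e_iT'_{q_i}-r_i, \tag{7}
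$$

where

$$\rho_s=0,\qquad \rho_{p_i}=r_i-\nu z_{p_i}/n_i,\qquad \rho_{q_i}=-r_i-\nu z_{q_i}/n_i .$$

**Lemma 5.** *Let the reference point $\tau$ be a kink of level $j$ at either end of a cell. Let $W$ consist of all copies of the nodes outside level $j$, together with any set of copies of $p_j$ and $q_j$. Then $|T_v|\le2$ at $\alpha(W)$ for every node $v$.*

*If $p_j$ or $q_j$ is not full, then also:*

- *all nodes outside level $j$ are positive;*
- *$|u_s|\le5N^2$;*
- *$\nu|z_v|/n_v\le r_i/10$ for every node $v$ at level $i$.*

*Proof.* The displacements minimize

$$
\tfrac12\sum_{v\ne s}n_vT_v^2+\tfrac12\sum_v\tilde\gamma_vu_v^2-\sum_v\psi_vu_v. \tag{8}
$$

Here $\tilde\gamma_s=0$ and $\psi_s=1$. At level $i$,

$$\tilde\gamma_v=\nu/n_v+\gamma_v,\qquad \psi_v=e_v\big(\pm r_i-\nu X_v(\tau)/n_v\big).$$

We have used that $\gamma_v=0$ outside level $j$ and that $X_j(\tau)=0$. Note that (8) does not involve $M$. By (3) and (4), $|\psi_v|\le2r_i$ at level $i$, so $\sum_{v\ne s}|\psi_v|\le0.014$.

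First suppose that all $\gamma_v$ are finite, and replace $\psi$ by a unit coordinate vector. The minimizer is non-negative, because replacing $u$ by $|u|$ does not increase (8). Summing the stationarity equations gives $\sum_v\tilde\gamma_vu_v=1$. Summing them over the unloaded side of a spring shows that its force is, up to sign, a partial sum of these non-negative terms.

By linearity, the actual $\psi$ gives $|T_v|\le2$ and $\tilde\gamma_v|u_v|\le2$. The case $\gamma_v=\infty$ follows by taking a limit.

If a node at level $j$ is not full, its displacement is therefore at most $n_j^2/2$ in absolute value. Following the springs from this node to a node $v$ at level $i$ gives

$$|u_v|\le n_j^2/2+4N_{\max(i,j)}\le5N_{\max(i,j)}^2<h_{\max(i,j)} .$$

In the same way, $|u_s|\le5N^2$. Positivity follows from (4), and for $s$ from the size of $M$. Finally, $|z_v|\le B_i+11N^2$ at level $i$, so (3) gives the last claim. ∎

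### A.4 The iterations at a kink

Let $\tau$ be a kink of level $j$, and use the cell to its right, so that $e_j=1$. Abbreviate $p=p_j$, $q=q_j$ and $n=n_j$.

Let $W_0$ consist of all copies of the nodes outside level $j$. This set is the same for the two cells adjacent to $\tau$. Let $W_m$ be obtained from $W_0$ by adding $m$ copies, first those of $p$ and then those of $q$. By symmetry, the order among the copies of one variable is irrelevant. Define the rest point by $\alpha^\tau=\alpha(W_0)$.

**Lemma 6.** *For $0\le m<2n$, the point $\alpha(W_m)$ is positive on $W_m$. Its largest gain is positive. This gain is attained exactly by the missing copies of $p$ if $m<n$, and by the missing copies of $q$ otherwise. The copies of $\bar p_j$ and $\bar q_j$ have negative gain.*

*Proof.* Put $T=T_p$. At a full node, (6) gives $T_v'=T_v+e_v\rho_v$. By Lemma 5, the sum of $|\rho_v|$ over levels $1,\dots,i$ is at most $14r_i$. Consequently:

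- $|T-1|\le0.014$;
- at a level $i>j$, both $T_v$ and $T_v'$ are within $14r_i$ of $T$;
- below level $j$, both $|T_v|$ and $|T'_v|$ are at most $14r_j$.

The terms $\pm r_i$ cancel within each level, so $|\rho_{p_i}+\rho_{q_i}|\le r_i/5$. This gives the sharper bound

$$|T_q'|\le\sum_{i<j}r_i/5\le r_j/2 .$$

Also, $\rho_p>0$ and $T_q=(z_p-z_q)/n$.

*Case $m<n$.* Here $z_q=0$, and (5) and (6) give

$$G_p=T+\rho_p+3z_p/n,\qquad G_q=z_p/n-T_q'-r_j .$$

If $m=0$, then $z_p=0$. Otherwise (5) gives $(4/m-3/n)z_p=T+\rho_p$, so $z_p>0$. In both situations, $G_p\ge T$ and $G_p>G_q$.

*Case $m\ge n$.* Now $p$ is full, so $T_q=T+\rho_p>0$ and

$$G_q=T+\rho_p+\rho_q-T_q'+4z_q/n\ \ge\ T-r_j+4z_q/n .$$

If $m=n$, then $z_q=0$. Otherwise $G_q=4z_q/(m-n)$ with $m-n<n$, which forces $z_q>0$. Moreover, $z_p=z_q+nT_q>0$.

With Lemma 5, this proves positivity. In both cases the designated copies have gain at least $\theta_j(T-r_j)\ge0.98$.

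It remains to bound the gains off the path, using (7). At level $j$,

$$G_{\bar p_j}=-T+r_j<0,\qquad G_{\bar q_j}=-T_q'-r_j<0 .$$

Below level $j$, the gains are at most $30r_j\le0.03$. At a level $i>j$, they are at most $\theta_i(T+15r_i)$, and

$$
\theta_j(T-r_j)-\theta_i(T+15r_i)\ \ge\ (w_i-w_j)T-32r_i\ \ge\ w_i\Big(\frac{0.98}4-0.032\Big)>0 .\qquad∎
$$

We can now prove Lemma 1(b). At a rest point the penalty in (2) vanishes, so

$$
F(\alpha^\tau)+M+\tau=-u_s+\tfrac12\sum_{v\ne s}n_vT_v^2+\sum_ir_i(z_{q_i}-z_{p_i})+\sum_{v\ne s}\frac{\nu z_v^2}{2n_v}.
$$

By Lemma 5 and $|z_{q_i}-z_{p_i}|=n_i|T_{q_i}|$, the first three terms are $O(N^2)$. The last is at most $(B_k+11N^2)\sum_ir_i/10$. Since $B_k\ge2^k$ and $N\le5k^2$, the total is at most $B_k/100$ in absolute value for large $k$.

### A.5 Crossing a cell

By Lemma 6, both algorithms pass from $\alpha^\tau$ through $\alpha(W_1),\dots,\alpha(W_{2n-1})$ and then select the last copy of $q$.

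**Lemma 7.** *If $\tau'$ is the next kink, the iteration that completes $q$ ends at $\alpha^{\tau'}$.*

*Proof.* Let $j'$ be the level of $\tau'$. Then $e_{j'}=-1$, so $j'\ne j$. Let $U$ be the set of all copies of nodes on the path of $[\tau,\tau']$.

The level-$j'$ nodes of this path are off the path of the next cell. By Lemma 6, their copies have negative gain at $\alpha^{\tau'}$. All other copies in $U$ are positive there and have zero gain. Thus $\alpha^{\tau'}$ is the unique minimizer of $F$ over non-negative vectors supported on $U$. This proves the claim for FCMP.

For LH, we show by induction that the inner loop deletes only copies at level $j'$. As long as this holds, Lemma 5 applies to every target with reference point $\tau'$. It also applies to the starting point with reference point $\tau$. The visited points are non-negative convex combinations of these points, so they satisfy $|T_v|\le2$.

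Consider a node $v$ at a level $i\notin\{j,j'\}$.

- If $e_v=1$, use the reference point $\tau$. The displacements at level $j$ are non-negative, so $u_v\ge-4N_{\max(i,j)}$. By (4), $z_v=X_v(\tau)+u_v>0$.
- If $e_v=-1$, use the reference point $\tau'$. The displacements at level $j'$ are non-positive, so $u_v\le4N_{\max(i,j')}$. By (4), $z_v=X_v(\tau')-u_v>0$.

Similarly, $z_s\ge M+\tau-4N>0$. The copies of each of these nodes remain equal, so none is deleted.

Next, every target is positive at level $j$. For $W\ne U$, this follows from Lemma 5. For $W=U$, use the reference point $\tau$ and sum the stationarity equations of (8):

$$\nu\sum_{v\ne s}u_v/n_v=\sum_v\psi_v\ge0.98 .$$

If a node at level $j$ had $z_v=u_v\le0$, all displacements would be at most $4N$. The left side would then be at most $8kN\nu<1/2$, a contradiction.

Every move has positive length, because the only zero coordinates in $W$ are newly added ones, whose targets are positive. The copies at level $j$ are therefore positive after each move. This completes the induction.

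The final set $W$ contains the support of $\alpha^{\tau'}$, so $F(\alpha(W))\le F(\alpha^{\tau'})$. Since $\alpha(W)$ is non-negative and supported on $U$, it equals $\alpha^{\tau'}$. ∎

### A.6 Starting from the origin

In the first cell $(-\infty,-B_k]$, we have $\sigma_i=+$ and $e_i=-1$ for all $i$.

**Lemma 8.** *For large $M$, both algorithms begin by selecting all copies of $p_k,q_k,\dots,p_1,q_1,s$, in this order. Nothing is deleted before the last of these iterations, which ends at $\alpha^{-B_k}$.*

*Proof.* Let $W$ be a proper initial segment of this list of copies. The point $\alpha(W)$ and its gains are affine in $M$, and we denote the coefficient of $M$ by a hat. There are finitely many sets $W$. It therefore suffices to prove, for the hatted quantities, that the weights in $W$ are positive and that the designated copies have strictly largest, positive gain.

Put

$$\xi_s=1-\hat z_s,\qquad \xi_v=\hat z_v,\qquad \pi_v=-\hat T_v=(\xi_{v\uparrow}-\xi_v)/n_v,\qquad \pi'_v=-\hat T'_v\qquad(v\ne s).$$

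Then $\xi$ minimizes

$$
\tfrac12\gamma_s(1-\xi_s)^2+\tfrac12\sum_{v\ne s}\big[n_v\pi_v^2+(\nu/n_v+\gamma_v)\xi_v^2\big],\qquad\text{where }\gamma_s\in(0,\infty].
$$

Truncation shows that $0\le\xi\le1$. Applying stationarity from the top down shows that $\xi_s>0$ and that $\xi_v>0$ at every other node with a copy in $W$. At such a node,

$$\pi_v=\pi_v'+(\nu/n_v+\gamma_v)\xi_v. \tag{9}$$

*Case 1: some node below $s$ is not full.* Let $v$ be the highest such node, and suppose it has $m$ copies in $W$. Then $\xi_s=1$, and $\xi$ vanishes below $v$. Hence $0\le\pi_v'\le2\xi_v/n_v$.

We have $\pi_v>0$, by (9) if $m>0$ and by $\xi_{v\uparrow}>0$ if $m=0$. Thus all $\pi$ are non-negative. By (7), no variable off the path has positive hatted gain. By (5) and (6),

$$\hat G_v=\pi_v-\pi_v'+(4-\nu)\xi_v/n_v\ \ge\ \pi_v+\xi_v/n_v>0 .$$

The node below $v$, if there is one, has $\hat G=\pi_v'<\hat G_v/2$. This is clear for $m=0$, and for $m>0$ it follows from $\hat G_v=4\xi_v/m>4\xi_v/n_v$. All lower nodes have $\hat G=0$.

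By (9), each $\pi$ above $v$ is at most $\hat G_v+2k\nu$. Summing the differences of $\xi$ along the path gives

$$1=\xi_s\le2N(\hat G_v+2k\nu).$$

Thus $\hat G_v>2k\nu$ by (3), and so $\hat G_s=\pi_{p_k}<2\hat G_v$. Since $\theta_s=1/2$ and all other scales lie in $[1,2)$, the missing copies of $v$ have strictly largest hatted gain.

*Case 2: only $s$ is not full.* By (9), all $\pi_v$ are positive. If $s$ has a copy in $W$, then $\hat z_s=\pi_{p_k}/\gamma_s>0$. Moreover, $\hat G_s\ge\pi_{p_k}>0$, while the hatted gains off the path are non-positive.

It remains to treat the iteration that completes $s$. For FCMP, the first part of the proof of Lemma 7 applies unchanged.

For LH, we repeat the induction of that proof with $j'=1$. The starting point has $T_v=-M\pi_v+O(1)\le2$ for $v\ne s$. Hence all visited points satisfy $T_v\le2$. Every other level lies above level 1 and has slope $-1$, so this one-sided bound already gives $u_v\le4N_i$ and $z_v>0$ at each level $i\ge2$. Every target has $z_s=M+O(1)>0$, since (8) does not involve $M$. Only copies at level 1 can therefore be deleted, and the loop ends at $\alpha^{-B_k}$ as before. ∎

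Lemmas 6–8 prove part (c), which completes the proof of Lemma 1.

## B Unit-Norm Atoms and Cone Width

**Lemma 9.** *Let $F$ be a quadratic on $\mathbb R^m$ whose Hessian $H$ has eigenvalues in $[\lambda,1]$, with $\lambda>0$. There is a least squares problem with $2m$ unit-norm columns in $\mathbb R^{2m}$ whose Gram matrix has eigenvalues in $[\lambda/3,3]$ and which has the following property. After $m$ initial iterations with the exact oracle, FCMP and LH behave as they do on $F$ from the origin, with the same gains and suboptimalities.*

*Proof.* Put $\zeta_l=\sqrt{1-H_{ll}}\in[0,1]$. For a large number $M'$, define

$$\tilde F(\alpha,\omega)=F(\alpha)+\tfrac12\sum_l(\omega_l-\zeta_l\alpha_l-M')^2 .$$

Its Hessian $\tilde H$ has unit diagonal. The associated quadratic form is $\alpha^\top H\alpha+\|\omega-\zeta\alpha\|^2$, which is at most $3(\|\alpha\|^2+\|\omega\|^2)$. The lower eigenvalue bound follows from

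$$\|\alpha\|^2+\|\omega\|^2\le3\|\alpha\|^2+2\|\omega-\zeta\alpha\|^2 .$$

Up to an additive constant, $\tilde F$ is a least squares objective with matrix $D=\tilde H^{1/2}$.

While $\alpha=0$, each selected $\omega_l$ equals $M'$ and each unselected one has gain $M'$. The gain of $\alpha_l$ is at most $-\partial_lF(0)<M'$. Hence all $\omega_l$ are selected first.

On a support consisting of $W$ and all the $\omega_l$, the minimizer is $(\alpha(W),M'+\zeta\alpha(W))$. For large $M'$, its $\omega$-part is positive for each of the finitely many sets $W$. Thus no $\omega_l$ is ever deleted, and the added squares vanish at every later point. ∎

**Lemma 10.** *If the eigenvalues of $D^\top D$ are at least $\lambda$, then $\operatorname{CWidth}(\mathcal A)^2\ge\lambda/d$.*

*Proof.* Let $\mathcal K$ be any face of $\operatorname{conv}(\mathcal A)$. Let $\mathbf r$ be a positive multiple of $\mathbf x'-\mathbf x$ for distinct $\mathbf x,\mathbf x'\in\mathcal K$.

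Split the difference of their barycentric coordinates into positive and negative parts. This shows that $\mathbf r$ is a positive multiple of $\mathbf p-\mathbf q$, where $\mathbf p$ and $\mathbf q$ are convex combinations of disjoint sets of vertices of $\mathcal K$, and $\mathbf q\in\operatorname{conv}\mathcal S(\mathbf x)$. The maximum in the definition of the width is therefore at least $\|\mathbf p-\mathbf q\|$.

At least one of the two combinations avoids the vertex $\mathbf 0$. Hence $\mathbf p-\mathbf q=D\xi$ with $\|\xi\|_1\ge1$, and $\|D\xi\|^2\ge\lambda/d$. ∎

## C Proof of Theorem 2

Let $K=\lfloor\delta^{-2}\rfloor$, and apply Lemma 1 with $\ell=kK$.

**Grouping.** Divide the copies of each variable $v$ into $\lceil n_v/K\rceil$ groups of size at most $K$. The number of groups is at most $21\ell/K+4k+1\le26k$. Restrict $F$ to vectors that are constant on groups, and use the normalized indicators of the groups as an orthonormal basis. The eigenvalue bounds are preserved.

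If $W$ is a union of groups, then $\alpha(W)$ lies in this subspace. A group of size $m$ has $\sqrt m$ times the gain of one of its copies. A group of copies of largest gain is thus a valid answer of a $\delta$-approximate oracle, because $K^{-1/2}\ge\delta$.

With these answers, both algorithms follow Lemmas 6–8, adding one group at a time. The proofs for the iterations that complete $q$ or $s$ do not use that only one copy was missing. Hence Lemma 1(c) still holds. For $\delta=1$, the groups are singletons and every run has this form.

**The constant $\beta$.** Divide the objective by 36 and apply Lemma 9. This gives $d\le52k$ unit-norm atoms whose Gram matrix has eigenvalues in $[\nu/1728,3]$. We have $L=\mu=1$ and $\operatorname{diam}(\mathcal A)\le2$. Lemma 10 and $\delta^2K\ge1/2$ give

$$
\beta\ \ge\ \frac{\delta^2\nu}{4\cdot1728\,d}\ \ge\ \frac{10^{-6}\,\delta^2K}{4\cdot1728\cdot52}\,2^{-k}\ \ge\ c\,2^{-k}.
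$$

The sequence of weights depends only on the function $\alpha\mapsto f(D\alpha)$. We may therefore take this function as the objective and the standard basis as the atoms. In that form, $\mu/L\ge\nu/5184$, $\operatorname{CWidth}^2\ge1/d$ and $\operatorname{diam}^2=2$. Again $\beta\ge c\,2^{-k}$.

**Slow progress.** The first rest point is reached at a time $t_0\le d$. We measure errors before the division by 36. Comparing the first and last rest points in Lemma 1(b) gives $\varepsilon_{t_0}\ge1.98B_k$.

The $2^{k-1}-1$ negative kinks are symmetric about the kink $-b_k$. Reaching $\alpha^{-b_k}$ therefore takes at least $2(2^{k-2}-1)\ge2^{k-2}$ further iterations. Since $b_k\ge B_k/2$, the objective decreases during these iterations by at most

$$B_k-b_k+B_k/50\le0.52B_k<\varepsilon_{t_0}/2 .\qquad∎$$

## D Proof of Theorem 3

Take $\ell=k$, divide $F$ by 36, and apply Lemma 9. By Lemma 1, the resulting *block* has at most $42k$ unit-norm columns, and every run on it takes at least $2^k$ iterations. Its Gram matrix has eigenvalues in $[\nu/1728,3]$. The ratio of these endpoints is $C2^k/k$, with $C=5184\cdot10^6$.

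If $\kappa<C2^{k_0}/k_0$, take $D=I$ and $\mathbf y=(1,\dots,1)$. This requires $d$ iterations, which is at least $c\kappa d$ for small enough $c$.

Otherwise, let $k\ge k_0$ be the largest integer with $C2^k/k\le\kappa$. Then $2^k/k\ge\kappa/(2C)$. Also $2^{k/2}\le\kappa\le2^{d/100}$, so $d\ge50k$.

Form the orthogonal direct sum of $\lfloor d/(42k)\rfloor\ge d/(84k)$ blocks. Fill the remaining dimensions with orthonormal columns and zero target. The Gram matrix has condition number at most $\kappa$.

Each iteration selects an atom of largest gain within its own block and leaves the other blocks unchanged. A run on the sum is therefore an interleaving of runs on the blocks, and it ends only when all of them have ended. Its length is at least

$$\frac{d}{84k}\,2^k\ \ge\ \frac{\kappa d}{168\,C}.\qquad∎$$

## E Proof of Proposition 4

Let $g_t>0$ be the largest gain at iteration $t$. We first show that

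$$\varepsilon_t-\varepsilon_{t+1}\ge\delta^2g_t^2/(2L). \tag{10}$$

For FCMP, this follows by comparison with a step along the selected coordinate $j$.

For LH, the gains on $W\setminus\{j\}$ vanish throughout the inner loop, and the gain of $j$ decreases to zero. Let $H_W$ be the Hessian restricted to $W$. A move that lowers the gain of $j$ from $g$ to $g'$ equals $(g-g')H_W^{-1}\mathbf e_j$. It raises $\alpha_j$ by some $\Delta\ge(g-g')/L$, so $j$ is never deleted. It lowers $F$ by

$$(g+g')\Delta/2\ge(g^2-g'^2)/(2L).$$

Summing over the moves gives (10).

The gradient at $\alpha_t$ vanishes on the support of $\alpha_t$. Strong convexity therefore yields

$$
\varepsilon_t\le\sum_{i\notin\operatorname{supp}\alpha_t}\Big(g_t\alpha_i^\star-\frac\mu2(\alpha_i^\star)^2\Big)\le\Phi(g_t),\qquad 
\Phi(g):=\sum_i\alpha_i^\star\Big(g-\frac{\mu\alpha_i^\star}2\Big)_+ .
$$

We may assume $\alpha^\star\ne0$. The function $\Phi$ is continuous, and it is strictly increasing wherever it is positive. Let $\Gamma$ be its inverse on $(0,\infty)$. Then $g_t\ge\Gamma(\varepsilon)$ for $0<\varepsilon\le\varepsilon_t$, so (10) gives

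$$1\le\frac{2L}{\delta^2}\int_{\varepsilon_{t+1}}^{\varepsilon_t}\frac{d\varepsilon}{\Gamma(\varepsilon)^2}.$$

Summing over the iterations and substituting $\varepsilon=\Phi(g)$ bounds their number by

$$
\frac{2L}{\delta^2}\int_0^\infty\frac{\Phi'(g)}{g^2}\,dg
=\frac{2L}{\delta^2}\sum_{i:\,\alpha_i^\star>0}\alpha_i^\star\cdot\frac{2}{\mu\alpha_i^\star}
=\frac{4\kappa\|\alpha^\star\|_0}{\delta^2}.
$$

When the algorithm stops, all gains are non-positive and vanish on the support. The final iterate is therefore $\alpha^\star$. ∎
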